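# Explicit Queue-Length Bounds for Telehealth Control Policies at Every Triage Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markovian two-stage clearing system of Lu, Lewis and Pender. A nurse practitioner triages a patient and then treats the patient alone or with one of a smaller number of physicians. We prove explicit upper and lower bounds on the cost difference between these two actions. The bounds hold at every queue length and do not involve the triage rate.

Suppose that collaboration is never mandatory and is cheaper per service. If independent care is faster and a physician is free, the optimal action can change only inside a window around a closed-form queue length. The width of this window depends only on the staffing levels and the ratio of the two treatment rates. If all physicians are busy, we obtain an explicit sufficient condition for each action. For long queues with a fixed total upstream cost rate, these conditions are asymptotically best possible: strictly between them, each action is uniquely optimal for some triage rate. Three of our bounds remain valid when collaboration is mandatory for a fraction of the patients.

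## 1 Introduction

In a walk-in clinic with telemedicine, a nurse practitioner (NP) can consult a general physician (GP) after examining a patient. A consultation improves care. It may also keep the NP away from the waiting room for longer and delay later consultations. The right choice therefore depends on how many patients are waiting.

Lu, Lewis and Pender [1] model this choice as a Markov decision process that clears a backlog. Their main theorem gives conditions under which one action is optimal at all queue lengths. It also shows that faster independent care is optimal beyond some finite queue length. It does not locate the change of action. Nor does it give any condition for collaborating when collaboration is slower or all GPs are busy.

We supply such conditions in closed form. As in [1], they are free of the triage rate. When collaboration is optional and cheaper per service, we also determine how much any conditions of this kind can say about a long queue with a fixed total upstream cost rate.

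Section 2 states the model and the results. Section 3 applies them to the heuristics of [1], Section 4 evaluates them in two examples, and Section 5 concludes. The supporting proofs are in Appendix A.

### 1.1 Managerial insights

The following points assume that collaboration is optional and cheaper per service.

- **A free GP.** If collaboration is the slower option, one formula locates the change of action. Its error does not grow with the holding costs or the triage rate.
- **Busy GPs.** A simple inequality guarantees that waiting for a GP is optimal, however quickly other NPs finish triage.
- **When to measure triage speed.** For long queues there is an explicit range of workloads in which the optimal action cannot be determined without the triage rate.

### 1.2 Literature review

The closest result is [1, Theorem 2.1], recalled in Section 2.1. Two companion papers, which we describe following [1], treat special cases. The model with instantaneous triage is studied in [2], where threshold policies and a linear approximation of the cost difference are obtained. The model with two NPs and one GP is studied in [3]. The two linear functions that govern our results were proposed as heuristics in [1], the second building on [2]. We show that, after suitable shifts, they bound the true cost difference in the two-stage model.

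Comparisons of individually and socially optimal joining rules go back to Naor [4] and Yechiali [5]. We use the standard device from that literature of charging a customer's expected cost on admission. Here a routing decision also changes the future arrivals to the queue, because it determines when the NP returns to triage.

Structural results are often proved by propagating convexity or submodularity [6, 7], as in the recent work [8] on heterogeneous servers. An example in [1] shows that the cost difference in the present model need not be monotone. We instead propagate explicit bounds on first differences of the value function. Our induction is on the number of remaining services, as in [1] and earlier work on clearing systems [9].

## 2 Model Description and Main Results

There are $C$ NPs and $G$ GPs, with $1\le G<C$, and no external arrivals. Stations 0, 1 and 2 provide triage, independent care and collaborative care. Service at Station $s$ is exponential with rate $\mu_s>0$, and each patient there costs $h_s>0$ per unit time. Service is first-come-first-served and non-preemptive. An NP stays with a patient through both stages and then takes the next waiting patient at once.

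After triage, a patient must go to Station 2 with probability $p\in[0,1)$. Otherwise the NP chooses the station. A *decision state* $(i,j,k,\ell)$ has $i$ patients waiting, $j\ge1$ in triage, $k$ at Station 1 and $\ell$ at Station 2. Here $j+k+\ell\le C$, with equality if $i\ge1$.

Put
$$
r_\ell=\mu_2\min\{\ell,G\},\qquad w_\ell=\frac{\ell+1}{r_{\ell+1}}=\frac{\max\{\ell+1,G\}}{G\mu_2}.
$$
Thus $w_\ell$ is the mean time at Station 2 of a patient who finds $\ell$ others there.

Let $v(n,k,\ell)$ be the minimum expected cost of emptying the system when $n$ patients have yet to finish triage. Write $J=\min\{n,C-k-\ell\}$ and $\Phi(s_1,s_2)=(1-p)\min\{s_1,s_2\}+ps_2$. Then $v(0,0,0)=0$ and
$$
\begin{aligned}
(J\mu_0+k\mu_1+r_\ell)\,v(n,k,\ell)={}&h_0n+h_1k+h_2\ell+k\mu_1v(n,k-1,\ell)+r_\ell v(n,k,\ell-1)\\
&+J\mu_0\,\Phi\big(v(n-1,k+1,\ell),\,v(n-1,k,\ell+1)\big).
\end{aligned}\tag{2.1}
$$
Terms with a zero coefficient are omitted throughout.

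At a decision state, set $n=i+j-1$ and
$$
D=v(n,k+1,\ell)-v(n,k,\ell+1).
$$
This is the difference $D(i,j,k,\ell)$ of [1]. Collaboration is optimal if $D\ge0$, and independent care is optimal if $D\le0$. Define
$$
b_\ell=\frac{h_1}{\mu_1}-h_2w_\ell,\qquad c_\ell=\frac{h_0}{C}\Big(\frac1{\mu_1}-w_\ell\Big),\qquad \rho=\frac{\mu_1}{\mu_2},\qquad \Theta=\frac{(C-1)\rho}{G}.
$$
We impose the next assumption only where stated.

**Assumption 2.1.** $p=0$ and $h_1/\mu_1>h_2/\mu_2$.

### 2.1 Main results

Under Assumption 2.1, Theorem 2.1 of [1] makes three assertions.

- **(A)** If $\mu_1>\mu_2$, or if $\mu_1=\mu_2$ and $\ell\ge G$, then $D\le0$ for all sufficiently large $i$.
- **(B)** If $\mu_1\le\mu_2$ and $\ell<G$, then collaboration is optimal. In fact $D>0$ [1, Proposition 2.5].
- **(C)** If $\mu_1<\mu_2$, $\ell\ge G$, $b_\ell\le0$ and $c_\ell\le0$, then $D\le0$.

Assertion (B) already settles its case, and it is the only result of [1] that our proofs use. Our first theorem strengthens (A) and (C) and adds conditions for collaboration.

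**Theorem 2.1.** *The following hold at every decision state and for every $\mu_0>0$.*

1. *If $\mu_1\ge\mu_2$, then*
$$D\le b_\ell+c_\ell\big(i-(C-1)\mu_1w_\ell\big)^+.$$

2. *Suppose Assumption 2.1 holds, $\mu_1>\mu_2$ and $\ell<G$. Let*
$$R=\frac{C\,(h_1/\mu_1-h_2/\mu_2)}{h_0\,(1/\mu_2-1/\mu_1)}.$$
*Then $D>0$ for $i<R-(C-1)\Theta^2$, and $D<0$ for $i>R+(C-1)\rho$.*

3. *If $\mu_1<\mu_2$, then*
$$D\le b_\ell+c_\ell\, i+h_0(1+C\rho)\max\Big\{\frac1{\mu_1},\frac{C}{G\mu_2}\Big\}.$$

4. *If $p=0$ and $w^*=\max\{1,h_1/h_2\}/\mu_1$, then*
$$D\le b_\ell+\frac{h_0n}{C}\,(w^*-w_\ell)^+.$$

5. *For all parameter values,*
$$D\ge\frac{h_1-h_2}{\mu_1}-\frac{h_0n+Ch_2}{r_{\ell+1}}.$$

*Proof.* Statements 1–5 follow from Propositions 2.3–2.7, respectively, through identity (2.2) and the change of units in Section 2.2. For Statement 1, take $L=\ell$ in Proposition 2.3. For Statement 2, use $n\le i+C-1$ in the first claim and Statement 1 in the second. ∎

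In the cases covered by (A) we have $c_\ell<0$. Statement 1 then makes independent care optimal for
$$
i\ge b_\ell^+/|c_\ell|+(C-1)\mu_1w_\ell .
$$
When $\ell<G$, Statement 2 shows that this threshold is correct up to an additive term that depends on neither the costs nor $\mu_0$. The threshold constructed in the proof of [1, Proposition 2.4] exceeds $R$ by a factor of order $C^2$ when the rates are fixed.

The conditions $b_\ell\le0$ and $c_\ell\le0$ together say that $w_\ell\ge w^*$, so Statement 4 contains (C). The argument for (C) in [1] compares the mean time and cost of the current patient, and treats the effect on later patients informally. Our proof bounds that effect.

To state how sharp the bounds are, write $y=h_0i$ for the cost rate of the waiting room. Define
$$
H^+_\ell(y)=b_\ell+\frac yC\Big(\frac1{\mu_1}-w_\ell\Big),\qquad
H^-_\ell(y)=\begin{cases}H^+_\ell(y),&\ell<G,\\[2pt] \dfrac{h_1-h_2}{\mu_1}-\dfrac{y+Ch_2}{G\mu_2},&\ell\ge G.\end{cases}
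$$
For $\ell\ge G$,
$$
H^+_\ell(y)-H^-_\ell(y)=\Big(h_2+\frac yC\Big)\Big(\frac1{\mu_1}+\frac{C-1-\ell}{G\mu_2}\Big)>0 .
$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds.*

1. *Fix $h_1,h_2,\mu_1,\mu_2$, a number $y>0$, and $(j,k,\ell)$ with $j\ge1$ and $j+k+\ell=C$. Set $h_0=y/i$. For all sufficiently large $i$:*
   - *(a) if $H^-_\ell(y)>0$, then $D>0$ for every $\mu_0$;*
   - *(b) if $H^+_\ell(y)<0$, then $D<0$ for every $\mu_0$;*
   - *(c) if $H^-_\ell(y)<0<H^+_\ell(y)$, then $D>0$ for all sufficiently small $\mu_0$, and $D<0$ for all sufficiently large $\mu_0$.*

2. *Let $h_1\le h_2$ and $n\ge C$, with any $h_0>0$. Independent care is optimal for every $\mu_0$ if and only if $b_\ell+c_\ell n\le0$.*

*Proof.* In Statement 1, $h_0\to0$ and $h_0n\to y$ as $i\to\infty$.

Part (a) follows from Theorem 2.1(5) if $\ell\ge G$, and from (B) if $\ell<G$ and $\mu_1\le\mu_2$. In the remaining case $R/i$ is a constant greater than one, so Theorem 2.1(2) applies. For (b), the upper bounds in Theorem 2.1(1) and (3) are free of $\mu_0$ and tend to $H^+_\ell(y)$. Part (c) can occur only for $\ell\ge G$, and follows from Propositions 2.8 and 2.9.

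In Statement 2 we have $w^*=1/\mu_1$, so Theorem 2.1(4) gives $D\le b_\ell+c_\ell^+n$. Since $h_1\le h_2$, the inequality $c_\ell<0$ implies $b_\ell<0$. This proves sufficiency. Necessity follows by letting $\mu_0\to0$ in Proposition 2.8. ∎

**Table 2.1.** The optimal action in the regime of Theorem 2.2(1).

| Condition | $\ell<G$ | $\ell\ge G$ |
|---|---|---|
| $H^-_\ell(y)>0$ | collaborative | collaborative |
| $H^-_\ell(y)<0<H^+_\ell(y)$ | does not occur | depends on $\mu_0$ |
| $H^+_\ell(y)<0$ | independent | independent |

The analysis in [1] takes $p=0$, whereas Statements 1, 3 and 5 of Theorem 2.1 hold for every $p$. This extension is not automatic. Remark A.4 shows that (B) can fail when $p>0$.

### 2.2 Supporting results

We first remove the expected treatment costs of the patients already downstream:
$$
V(n,k,\ell)=v(n,k,\ell)-\frac{kh_1}{\mu_1}-h_2\sum_{s=0}^{\ell-1}w_s .
$$
For $n\ge0$ and $k+\ell\le C-1$, define
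$$
\alpha=V(n,k+1,\ell)-V(n,k,\ell),\qquad \beta=V(n,k,\ell+1)-V(n,k,\ell),\qquad\delta=\alpha-\beta .
$$
The quantities $\alpha$ and $\beta$ are the costs that one more patient at Station 1 or 2 imposes on the others. Each such triple $(n,k,\ell)$ corresponds to exactly one decision state, and
$$
D=b_\ell+\delta.\tag{2.2}
$$

Rescaling time and cost multiplies $\alpha,\beta,\delta,D,b_\ell$ and $c_\ell$ by a common positive factor. It leaves $R$, $\rho$, $\Theta$ and $\mu_1w_\ell$ unchanged. In Propositions 2.3–2.5 we therefore take **$\mu_1=1$ and $h_0=C$**. One unit of cost then equals $h_0/(C\mu_1)$ original units.

**Proposition 2.3.** *Let $\mu_2\le1$. Fix an integer $L\ge0$ and put $\theta_\ell=\min\{w_\ell,w_L\}$. Then*
$$
\beta\ge\theta_\ell\big(i-(C-1)(w_L-1)\big)^+,\qquad \delta\le-(\theta_\ell-1)\big(i-(C-1)w_L\big)^+ .
$$

**Proposition 2.4.** *Let $\mu_2\le1$ and $E=(C-1)(\Theta^2-1)$. Then $\alpha\le n+E$. If also $\mu_2<1$ and Assumption 2.1 holds, then $D>0$ whenever $\ell<G$ and $n+E<R$.*

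**Proposition 2.5.** *Let $\mu_2>1$. Put $W=\max\{1,w_{C-1}\}$, $q=C^2W/\mu_2$ and $s=q+CW$. Then*
$$
\alpha\le i+s,\qquad\beta\ge w_\ell\, i-q,\qquad\delta\le(1-w_\ell)\,i+s .
$$

The remaining propositions are in the original units.

**Proposition 2.6.** *If $p=0$, then $\delta\le(h_0n/C)(w^*-w_\ell)^+$.*

**Proposition 2.7.** *For all parameter values, $\mu_1\alpha\ge-h_2$ and $\beta+h_2w_\ell\le(h_0n+Ch_2)/r_{\ell+1}$.*

**Proposition 2.8.** *There is a constant $\kappa$, depending only on $C,G,\mu_1,\mu_2$, such that for all $n\ge C$,*
$$
|D-b_\ell-c_\ell n|\le\kappa\mu_0(h_0n+h_2).
$$

**Proposition 2.9.** *Let $p=0$. Fix $h_1,h_2,\mu_1,\mu_2$ and $y>0$ with $H_G^-(y)<0$, and set $h_0=y/i$. For all sufficiently large $i$, we have $\lim_{\mu_0\to\infty}D<0$ at every decision state $(i,j,k,\ell)$ with $\ell\ge G$.*

The limit in Proposition 2.9 is the single-stage model of [2]. We include a direct proof of the form needed here.

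## 3 Implications for Heuristics Design

Suppose Assumption 2.1 holds. When $\ell<G$ and $\mu_1>\mu_2$, the linear heuristic of [1, Section 3] collaborates exactly when $i<R$. By Theorem 2.1(2), for each $(j,k,\ell)$ this action is optimal at all but at most $(C-1)(\Theta^2+\rho)+1$ queue lengths.

When $\ell\ge G$, the heuristic chooses independent care if $b_\ell\le0$ and $c_\ell\le0$. Otherwise it follows the sign of a convex combination of two linear functions. One is $H^+_\ell(h_0i)$. The other is $H^-_\ell(h_0i)$ with $i$ shifted by a constant that depends on neither the costs nor $\mu_0$. Hence, for large $i$, the heuristic selects the optimal action in cases (a) and (b) of Theorem 2.2. In case (c), every rule that ignores $\mu_0$ selects the wrong action for some triage rate.

## 4 Numerical Illustration

The figures below are evaluations of closed-form expressions, except for the policies quoted from [1].

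**Faster independent care.** Take $p=0$, $C=3$, $G=2$, $\mu_1=4$, $\mu_2=3.2$ and $(h_0,h_1,h_2)=(0.05,1,0.1)$. Then $R=210$. For every $\mu_0$, Theorem 2.1 gives the following.

| State | Collaboration is optimal for | Independent care is optimal for |
|---|---|---|
| $\ell<2$ | $i\le206$ | $i\ge213$ |
| $\ell=2$ | $i\le22$ | $i\ge60$ |

At $(j,k,\ell)=(1,2,0)$ with $\mu_0=4$, the proof of [1, Proposition 2.4] guarantees independent care for $i\ge1497$.

**Faster collaborative care.** Take $p=0$, $C=4$, $G=2$, $\mu_1=10$, $\mu_2=18$ and $(h_0,h_1,h_2)=(0.5,1,1.5)$. At the state $(i,2,0,2)$ we have $b_2+c_2n=(i-11)/480$. By Theorems 2.1(4) and 2.2(2), independent care is optimal for every $\mu_0$ exactly when $i\le11$. This agrees with the computations in [1, Section 2.1]. There the optimal policy collaborates for $i>13$ when $\mu_0=1$, and never when $\mu_0=100$.

## 5 Conclusion

We bounded the cost difference between independent and collaborative care at every queue length, uniformly in the triage rate. Under Assumption 2.1, the bounds locate the change of action to within a cost-independent window when a GP is free and independent care is faster. In the regime of Theorem 2.2, they identify all workloads at which the action is independent of the triage rate, apart from boundary cases.

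We do not claim that the additive constants are the smallest possible. We also do not determine the action inside the windows, or at intermediate triage rates in case (c) of Theorem 2.2.

## A Appendix

### A.1 Preliminaries for supporting results

For $x=(n,k,\ell)$ with $k+\ell\le C-1$, put
$$
t=\min\{n,C-1-k-\ell\},\qquad i=n-t .
$$
The corresponding decision state is $(i,t+1,k,\ell)$. If $i\ge1$, then $t+k+\ell+1=C$.

The neighbors of $x$, where they exist, are
$$
x_1^-=(n,k-1,\ell),\quad x_2^-=(n,k,\ell-1),\quad x_1^+=(n-1,k+1,\ell),\quad x_2^+=(n-1,k,\ell+1).
$$
The first two have $(i-1)^+$ waiting patients. The last two are used only when $t\ge1$ and have $i$ waiting patients. We write $\alpha_1^-=\alpha(x_1^-)$, and similarly for the other quantities and neighbors. All four neighbors have a smaller value of $2n+k+\ell$, which is our induction variable unless stated otherwise.

For $n\ge1$ and $k+\ell\le C-1$, let
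$$
U(n,k,\ell)=\Phi\Big(\frac{h_1}{\mu_1}+V(n-1,k+1,\ell),\ h_2w_\ell+V(n-1,k,\ell+1)\Big),\qquad \varphi=\mu_0(V-U).
$$
Since $r_\ell w_{\ell-1}=\ell$, equation (2.1) becomes
$$
J\varphi(n,k,\ell)+k\mu_1\alpha(n,k-1,\ell)+r_\ell\,\beta(n,k,\ell-1)=h_0n.\tag{A.1}
$$
For $t\ge1$, define $\alpha^T,\beta^T,\delta^T$ in the same way as $\alpha,\beta,\delta$, with $U$ in place of $V$. Finally, set
$$
\begin{aligned}
P&=t\mu_0(\alpha-\alpha^T)+k\mu_1(\alpha-\alpha_1^-)+r_\ell(\alpha-\alpha_2^-)+\mu_1\alpha, &\widehat P&=P+\mu_0(\alpha-\alpha^T),\\
Q&=t\mu_0(\beta-\beta^T)+k\mu_1(\beta-\beta_1^-)+r_{\ell+1}\beta-r_\ell\beta_2^-, &\widehat Q&=Q+\mu_0(\beta-\beta^T).
\end{aligned}
$$

**Lemma A.1.** *At every $x$,*
$$
t\mu_0(\delta-\delta^T)+k\mu_1(\delta-\delta_1^-)+r_\ell(\delta-\delta_2^-)+\mu_1\alpha-(r_{\ell+1}-r_\ell)\beta=0.\tag{A.2}
$$
*If $i=0$, then $P=Q=0$. If $i\ge1$, then*
$$
t\widehat P+(k+1)\mu_1\alpha+r_\ell(\alpha-\delta_2^-)=h_0n,\tag{A.3}
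$$
$$
t\widehat Q+k\mu_1(\beta+\delta_1^-)+r_{\ell+1}\beta=h_0n.\tag{A.4}
$$

*Proof.* The definitions give
$$
\beta(n,k+1,\ell-1)=\alpha-\delta_2^-,\qquad\alpha(n,k-1,\ell+1)=\beta+\delta_1^-.
$$
For $t\ge1$ they also give
$$
\varphi(n,k+1,\ell)=\varphi(x)+\mu_0(\alpha-\alpha^T),\qquad\varphi(n,k,\ell+1)=\varphi(x)+\mu_0(\beta-\beta^T).
$$
At $(n,k+1,\ell)$ and $(n,k,\ell+1)$ we have $J=t$. At $x$ we have $J=t$ if $i=0$, and $J=t+1$ otherwise.

Subtract (A.1) at $x$ from (A.1) at each of the other two states. This yields $P=Q=0$ if $i=0$, and $P=Q=\varphi(x)$ if $i\ge1$. Identity (A.2) is $P-Q=0$. Substituting for $\varphi(x)$ in (A.1) at those two states gives (A.3) and (A.4). ∎

**Lemma A.2.** *Let $\eta=h_2(w_{\ell+1}-w_\ell)$, so that $0\le\eta\le h_2/(G\mu_2)$.*

1. *Let $t\ge1$. Then $\alpha^T$ lies between $\alpha_1^+$ and $\alpha_2^+$. Likewise $\beta^T$ lies between $\beta_1^+$ and $\beta_2^++\eta$, and $\delta^T$ lies between $\delta_1^+$ and $\delta_2^+-\eta$.*

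2. *Let $t\ge1$ and $p=0$. Then*
$$D^T:=b_\ell+\delta^T=\min\{D(x_1^+),0\}+\max\{D(x_2^+),0\}.\tag{A.5}$$
*If moreover $D(n-1,k,\ell)\le0$, then $\alpha^T\le\alpha_1^+$.*

3. *If $i=0$, then $\alpha=0$ and $0\le\beta\le nh_2/(G\mu_2)$.*

*Proof.* The map $\Phi$ is nondecreasing and commutes with adding a constant to both arguments. Hence $\Phi(s_1,s_2)-\Phi(s_1',s_2')$ lies between $s_1-s_1'$ and $s_2-s_2'$. This proves Statement 1.

For Statement 2, let $v_m=v(n-1,k+2-m,\ell+m)$ for $m=0,1,2$. Then $D^T=\min\{v_0,v_1\}-\min\{v_1,v_2\}$, which is (A.5). If $D(n-1,k,\ell)\le0$, the minimum defining $U(n,k,\ell)$ is attained by its first argument. Bounding $U(n,k+1,\ell)$ by its first argument gives $\alpha^T\le\alpha_1^+$.

For Statement 3, all neighbors also have $i=0$. The equation $P=0$ gives $\alpha=0$ by induction. The equation $Q=0$ expresses $\beta$ as a combination of $\beta^T,\beta_1^-,\beta_2^-$ with nonnegative weights of sum at most one. By induction and Statement 1, each of these three numbers lies in $[0,nh_2/(G\mu_2)]$. ∎

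The next lemma provides the comparison function for Proposition 2.6.

**Lemma A.3.** *For any $w^*>0$ there is a function $\Lambda(x)\ge0$ that depends only on $(i,t)$, vanishes when $i=0$, and has the following properties when $i\ge1$. The differences*
$$
d^+=\Lambda(x)-\Lambda(x_s^+),\qquad d^-=\Lambda(x)-\Lambda(x_s^-),
$$
*where defined, are nonnegative and do not depend on $s\in\{1,2\}$. Moreover,*
$$
tF+(k+\ell+1)\Lambda=h_0n,\qquad\text{where } F=(t+1)\mu_0w^*d^++(k+\ell)d^-+\Lambda.\tag{A.6}
$$
*In particular, $\Lambda\le h_0n/C$.*

*Proof.* Consider an auxiliary system with the same $C,\mu_0,h_0$, but with $G=C$, $h_1=h_2$ and $\mu_1=\mu_2=1/w^*$. Its two downstream stations are identical, so $V$ depends only on $n$ and $k+\ell$, and $\delta=0$. Let $\Lambda=\alpha/w^*$ in this system. Lemmas A.1 and A.2 did not use $G<C$. Thus $\Lambda=0$ when $i=0$, and (A.3) is exactly (A.6).

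It remains to check the signs. Start the auxiliary system at $(n,k+1,\ell)$ with $i\ge1$. Tag one downstream NP and let $\tau$ be its remaining service time. Setting $\tau=0$ produces the state $(n,k,\ell)$.

Give each NP an independent infinite sequence of triage and treatment times, and list the instants at which it would become free if patients never ran out. The $i$ waiting patients start triage at the $i$ earliest instants over all NPs. As a function of $\tau$, the sum of these instants is continuous and piecewise linear. Its slope $N(\tau)$ is the number of them that belong to the tagged NP. The other costs counted in $V$ do not depend on $\tau$, so
$$
\alpha=h_0\,\mathbb E\int_0^\tau N(u)\,du\ \ge0 .
$$

Moving the instants of another NP earlier cannot increase $N(u)$. Setting another NP's remaining triage time to zero changes $(i,t)$ to $(i,t-1)$, so $d^+\ge0$. Setting another NP's remaining treatment time to zero changes $(i,t)$ to $(i-1,t+1)$, so $d^-\ge0$. The final claim follows from (A.6) because $F\ge\Lambda$. ∎

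We also need an elementary inequality. If $g_\ell=\min\{w_\ell,z\}-z'$ with $z'\ge0$, then
$$
r_{\ell+1}g_\ell\le\ell+1,\qquad r_{\ell+1}g_\ell-r_\ell g_{\ell-1}\le1.\tag{A.7}
$$
The first inequality follows from $g_\ell\le w_\ell$. The left side of the second equals $(r_{\ell+1}-r_\ell)g_\ell+r_\ell(g_\ell-g_{\ell-1})$. Replacing $g$ by $w$ cannot decrease this expression and makes it equal to one.

**Remark A.4.** Let $p>0$ and $x=(1,0,G-1)$, so that $i=0$ and $t=1$. Since $V(0,\cdot,\cdot)=0$, we have $\beta^T\ge ph_2/(G\mu_2)$. From $Q=0$ and Lemma A.2(3),
$$
D\le b_0-\frac{p\mu_0h_2}{G\mu_2(\mu_0+G\mu_2)}.
$$
This is negative for small $b_0>0$, even if $\mu_1\le\mu_2$. It is then optimal to keep the last GP free.

### A.2 Proofs of supporting results

The bounds on $\alpha,\beta,\delta$ in Propositions 2.3–2.7 are proved by induction, jointly within each proposition. At $i=0$ they follow from Lemma A.2(3). So we take $i\ge1$, assume the bounds at all earlier states, and show that a violation at $x$ contradicts one of (A.2)–(A.4). Lemma A.2(1) transfers the inductive bounds to $\alpha^T,\beta^T,\delta^T$.

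**Proof of Proposition 2.3.** Here $1\le\theta_\ell\le w_L$, and $\theta_\ell$ is nondecreasing in $\ell$. Put
$$
z=\big(i-(C-1)(w_L-1)\big)^+,\qquad z'=\big(i-(C-1)w_L\big)^+ .
$$

*The bound on $\beta$.* Suppose $\beta<\theta_\ell z$. Then $\beta<\beta^T$. If $z=0$, the left side of (A.4) is negative, because $\beta_1^-,\beta_2^-\ge0$ and $\delta_1^-\le0$. This is impossible.

Let $z>0$. The inductive bounds give
$$
\beta_1^-\ge\theta_\ell(z-1),\qquad\beta_2^-\ge\theta_{\ell-1}(z-1),\qquad\delta_1^-\le-(\theta_\ell-1)(z-C).
$$
Together with (A.7), these imply
$$
\widehat Q\le z+kw_L+\ell,\qquad\beta+\delta_1^-\le z+C(w_L-1),\qquad r_{\ell+1}\beta<(\ell+1)z .
$$
The left side of (A.4) is therefore less than
$$
Cz+t(k+\ell)+k(t+C)(w_L-1).
$$
Now $k(t+C)\le k(2C-1-k)\le C(C-1)$. So this expression is at most $C\big(z+t+(C-1)(w_L-1)\big)=Cn$, a contradiction.

*The bound on $\delta$.* Let $e=r_{\ell+1}-r_\ell\le1$. The last two terms of (A.2) equal $\delta+(1-e)\beta$. Suppose $\delta>-(\theta_\ell-1)z'$. Then $\delta>\delta^T$. If $z'=0$, the left side of (A.2) is at least $\delta>0$, which is impossible.

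Let $z'>0$. Then $\beta\ge\theta_\ell(z'+C-1)$, and
$$
\delta_1^-\le-(\theta_\ell-1)(z'-1),\qquad\delta_2^-\le-(\theta_{\ell-1}-1)(z'-1).
$$
Hence the left side of (A.2) exceeds
$$
z'\big[1-r_{\ell+1}\theta_\ell+r_\ell\theta_{\ell-1}\big]+\big[(1-e)\theta_\ell(C-1)-k(\theta_\ell-1)-r_\ell(\theta_{\ell-1}-1)\big].
$$
The first bracket is nonnegative by (A.7).

If $\ell<G$, then $\theta_\ell=1/\mu_2$, $e=\mu_2$ and $r_\ell\le\ell$. The second bracket is then at least $(\theta_\ell-1)(C-1-k-\ell)\ge0$. If $\ell\ge G$, then $e=0$, and it is at least $\theta_\ell(C-1-k)-\ell\ge0$. Both cases contradict (A.2). ∎

**Proof of Proposition 2.4.** Note that $\Theta=w_{C-2}\ge1$, so $E\ge0$. Suppose $\alpha>n+E$. Then $\alpha$ exceeds $\alpha^T,\alpha_1^-$ and $\alpha_2^-$, so $\widehat P>n$.

If $\ell\ge1$, put $w=w_{\ell-1}\in[1,\Theta]$. In this case $i-1\ge n-(C-1)$. Proposition 2.3 with $L=\ell-1$ gives
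$$
\delta_2^-\le-(w-1)\big(n-(C-1)(1+w)\big)\le-(w-1)n+E .
$$
Thus $r_\ell(\alpha-\delta_2^-)\ge r_\ell wn=\ell n$. The left side of (A.3) exceeds $(t+k+1+\ell)n=Cn$, a contradiction.

For the second claim, the set of states with $\ell<G$ and $n+E<R$ is closed under passing to $x_1^-$, $x_2^-$ and $x_1^+$. On this set, including its states with $i=0$, equation (A.2) reads
$$
(t\mu_0+k+r_\ell+\mu_2)D=t\mu_0D^T+kD(x_1^-)+r_\ell D(x_2^-)+(1-\mu_2)(R-\alpha).
$$
Here we used $\mu_2b_0=(1-\mu_2)R$. The last term is positive because $\alpha\le n+E<R$. The other terms on the right are nonnegative by induction and (A.5). Hence $D>0$. ∎

**Proof of Proposition 2.5.**

*The bound on $\alpha$.* Suppose $\alpha>i+s$. Then $\widehat P\ge i+s$ and $\alpha-\delta_2^-\ge w_{\ell-1}(i-1)$. The left side of (A.3) exceeds
$$
(t+k+1)(i+s)+\ell(i-1)=Ci+(t+k+1)s-\ell .
$$
Since $s\ge C$, this is at least $C(i+t)=Cn$, a contradiction.

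*The bound on $\beta$.* Suppose $\beta<w_\ell i-q$. Then $\beta<\beta^T$, and the inductive bounds give
$$
\widehat Q\le i+\ell+kW,\qquad\beta+\delta_1^-\le i+(C+1)W,\qquad r_{\ell+1}\beta<(\ell+1)i-C^2W .
$$
The left side of (A.4) is less than $Ci+t\ell+W\big(k(t+C+1)-C^2\big)$. Since $k(t+C+1)\le k(2C-k)\le C^2$, this is at most $Cn$, a contradiction.

*The bound on $\delta$.* Suppose $\delta>(1-w_\ell)i+s$. Then $\delta>\delta^T$, and
$$
\delta-\delta_1^->1-w_\ell,\qquad\delta-\delta_2^->1-w_{\ell-1}-(w_\ell-w_{\ell-1})i .
$$
If $\ell<G$, both differences are positive because $w_\ell=1/\mu_2<1$. The left side of (A.2) is then at least
$$
\mu_2\delta-(\mu_2-1)\alpha>(\mu_2-1)i+\mu_2s-(\mu_2-1)(i+s)=s>0 .
$$
If $\ell\ge G$, then $r_\ell(w_\ell-w_{\ell-1})=1$ and $\alpha=\beta+\delta>i+CW$. The left side of (A.2) exceeds $-kW-\ell-i+(i+CW)>0$. Both cases are contradictions. ∎

**Proof of Proposition 2.6.** Take $\Lambda$ from Lemma A.3, and put
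$$
u_\ell=(w^*-w_\ell)^+,\qquad g_\ell=\frac1{\mu_1}-u_\ell,\qquad L=\min\{\ell\ge0:w_\ell\ge w^*\}.
$$
The definition of $w^*$ gives $\mu_1w^*\ge1$ and $b_L\le0$. The sequence $g_\ell=\min\{w_\ell,w^*\}-(w^*-1/\mu_1)$ is nondecreasing and satisfies (A.7). We prove jointly that
$$
\alpha\le w^*\Lambda\ \text{ for }\ell\le L,\qquad\quad \beta\ge g_\ell\Lambda\ \text{ and }\ \delta\le u_\ell\Lambda\ \text{ for all }\ell.
$$
The proposition then follows from $\Lambda\le h_0n/C$.

*The bound on $\alpha$.* Let $\ell\le L$. We first check that $\alpha^T\le w^*(\Lambda-d^+)$. For $\ell<L$ this follows from Lemma A.2(1). For $\ell=L$, induction gives $D(n-1,k,L)\le b_L\le0$, so Lemma A.2(2) applies.

Suppose $\alpha>w^*\Lambda$. Since $\mu_1w^*\ge1$ and $r_\ell w^*\ge r_\ell w_{\ell-1}=\ell$,
$$
\widehat P\ge(t+1)\mu_0w^*d^++(k\mu_1+r_\ell)w^*d^-+\mu_1w^*\Lambda\ge F .
$$
Also $\mu_1\alpha>\Lambda$, and
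$$
r_\ell(\alpha-\delta_2^-)\ge r_\ell(w^*-u_{\ell-1})\Lambda=\ell\Lambda .
$$
By (A.6), the left side of (A.3) exceeds $h_0n$, a contradiction.

*The bound on $\beta$.* Suppose $\beta<g_\ell\Lambda$. Since $g$ is nondecreasing and $\Lambda-d^+\ge0$, we have $\beta^T\ge g_\ell(\Lambda-d^+)$. Therefore
$$
\widehat Q\le(t+1)\mu_0g_\ell d^++(k\mu_1g_\ell+r_\ell g_{\ell-1})d^-+(r_{\ell+1}g_\ell-r_\ell g_{\ell-1})\Lambda\le F,
$$
where the last step uses (A.7) and $g_\ell\le1/\mu_1\le w^*$. Moreover,
$$
\mu_1(\beta+\delta_1^-)\le\mu_1(g_\ell+u_\ell)\Lambda=\Lambda,\qquad r_{\ell+1}\beta<(\ell+1)\Lambda .
$$
By (A.6), the left side of (A.4) is less than $h_0n$, a contradiction.

*The bound on $\delta$.* Suppose $\delta>u_\ell\Lambda$. Then $\delta$ exceeds $\delta^T$ and $\delta_1^-$, and
$$
\delta-\delta_2^-\ge-(w_\ell-w_{\ell-1})\Lambda,\qquad\mu_1\alpha=\mu_1(\beta+\delta)>\Lambda .
$$
If $\ell\ge G$, the left side of (A.2) is at least $\mu_1\alpha-\Lambda>0$.

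If $\ell<G$, it is at least $\mu_2\delta+(\mu_1-\mu_2)\alpha$, which is positive when $\mu_1\ge\mu_2$. When $\mu_1<\mu_2$, we have $w_\ell<w^*$, so $\ell<L$ and the bound on $\alpha$ applies. Then
$$
\mu_2\delta-(\mu_2-\mu_1)\alpha>\big[\mu_2w^*-1-(\mu_2-\mu_1)w^*\big]\Lambda=(\mu_1w^*-1)\Lambda\ge0 .
$$
Each case contradicts (A.2). ∎

**Proof of Proposition 2.7.** Let $X=h_0n+Ch_2$. The second bound is equivalent to $r_{\ell+1}\beta\le X-(\ell+1)h_2$. At $i=0$ it follows from Lemma A.2(3) because $n\le C-1-\ell$. Now let $i\ge1$.

*The bound on $\alpha$.* Suppose $\mu_1\alpha<-h_2$. Then $\alpha$ is less than $\alpha^T,\alpha_1^-$ and $\alpha_2^-$, so $\widehat P\le-h_2$. Also
$$
r_\ell(\alpha-\delta_2^-)=r_\ell(\alpha-\alpha_2^-)+r_\ell\beta_2^-\le X-\ell h_2 .
$$
The left side of (A.3) is less than $-(t+k+1)h_2+X-\ell h_2=h_0n$, a contradiction.

*The bound on $\beta$.* Suppose $r_{\ell+1}\beta>X-(\ell+1)h_2$. The ratio $X/r_{\ell+1}$ is nondecreasing in $n$ and nonincreasing in $\ell$. Lemma A.2(1) therefore gives $\beta^T+h_2w_\ell\le X/r_{\ell+1}$, so $\beta>\beta^T$. We also have $\beta>\beta_1^-$. Hence
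$$
\widehat Q\ge r_{\ell+1}\beta-r_\ell\beta_2^-\ge-h_2,\qquad\mu_1(\beta+\delta_1^-)\ge\mu_1\alpha_1^-\ge-h_2 .
$$
The left side of (A.4) exceeds $-(t+k)h_2+X-(\ell+1)h_2=h_0n$, a contradiction. ∎

**Proof of Proposition 2.8.** All constants in this proof depend only on $C,G,\mu_1,\mu_2$. Fix $n\ge C$, so that $i\ge1$ for every $(k,\ell)$.

Propositions 2.3–2.5 and 2.7 bound $|\alpha|$ and $|\beta|$, at both $n$ and $n-1$, by a constant times $h_0n+h_2$. By Lemma A.2(1), the same is true of $|\alpha-\alpha^T|$ and $|\beta-\beta^T|$.

Let $\lambda=h_0n/C$. Direct substitution shows that $\alpha=\lambda/\mu_1$ and $\beta=\lambda w_\ell$ solve (A.3) and (A.4) with the terms containing $\mu_0$ deleted. Subtract these equations from the true ones. Each of the errors $\alpha-\lambda/\mu_1$ and $\beta-\lambda w_\ell$ is then a linear combination, with bounded coefficients, of the errors at $x_1^-$ and $x_2^-$ and of $\mu_0(\alpha-\alpha^T)$ or $\mu_0(\beta-\beta^T)$.

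Induction on $k+\ell\le C-1$ bounds both errors by a constant times $\mu_0(h_0n+h_2)$. The result follows from (2.2), since $\lambda(1/\mu_1-w_\ell)=c_\ell n$. ∎

**Proof of Proposition 2.9.** Write $r=G\mu_2$ and $H=H_G^-$. First take $n\ge1$, $\ell\ge G$ and $k+\ell=C-1$, so that $t=0$. Define
$$
\pi_1=\frac{k\mu_1}{k\mu_1+r},\qquad\pi_2=\frac r{(k+1)\mu_1+r},\qquad\pi_0=1-\pi_1-\pi_2=\frac{r\mu_1}{(k\mu_1+r)((k+1)\mu_1+r)} .
$$
Solving (A.3) and (A.4) for $\alpha$ and $\beta$ gives $\delta=-\pi_0h_0n/r+\pi_1\delta_1^-+\pi_2\delta_2^-$. Since $b_{\ell-1}=b_\ell+h_2/r$ and $\pi_2/r=\pi_0(k/r+1/\mu_1)$, this becomes
$$
D=\pi_0H(h_0n)+\pi_1D(x_1^-)+\pi_2D(x_2^-).\tag{A.8}
$$

By induction in (2.1), each value of $v$ has a finite limit as $\mu_0\to\infty$. Let $D_\infty$ be the limit of $D$. Dividing (A.2) by $\mu_0$ and using (A.5) shows that, whenever $t\ge1$,
$$
D_\infty(x)=\min\{D_\infty(x_1^+),0\}+\max\{D_\infty(x_2^+),0\}.\tag{A.9}
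$$

Let $M_n$ be the maximum of $D_\infty(n,k,\ell)$ over $\ell\ge G$ and $k+\ell=C-1$. The states $x_1^-$ and $x_2^-$ in (A.8) have $t=1$. So (A.9) bounds $D_\infty$ at each of them by $\max\{M_{n-1},0\}$, and
$$
D_\infty(n,k,\ell)\le\pi_0H(h_0n)+(1-\pi_0)\max\{M_{n-1},0\}.
$$
Both $M_0=b_G$ and $H(h_0n)$ are at most $h_1/\mu_1$. Hence $M_n\le h_1/\mu_1$ for all $n$.

Choose $\xi\in(0,1)$ with $\gamma=-H(\xi y)>0$, and let $\pi_*>0$ be the smallest value of $\pi_0$. The function $H$ is decreasing and $h_0=y/i$. For $n\ge\xi i$ we therefore have
$$
M_n\le\max\{M_{n-1},0\}-\pi_*\gamma .
$$
It follows that $M_i<0$ once $(1-\xi)i>1+h_1/(\mu_1\pi_*\gamma)$. This proves the claim for the decision states with $t=0$.

For $t\ge1$ and $\ell\ge G$, both $x_1^+$ and $x_2^+$ have the same $i$, at least $G$ patients at Station 2, and $t$ reduced by one. By induction on $t$, the value of $D_\infty$ is negative at both. Then (A.9) gives $D_\infty(x)<0$. ∎
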